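# Optimal Smoothness in the Exact Penalty Principle for Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's exact penalty principle turns a constrained problem with $m$ objectives into an unconstrained problem with a Lipschitz objective. We determine how much smoother this objective can be made if it is to keep the original variables, the global efficient points and their values. We assume smooth data and a compact feasible region satisfying the linear independence constraint qualification. Let $m\ge2$, suppose that some inequality can be active, and let $d$ be the least dimension of a face on which this happens. If $d\le 2m-4$, a nonempty open set of problems admits no differentiable exact penalty. If $d\ge 2m-3$, an explicit $C^{1,1}$ penalty is exact for an open dense set of problems, and a nonempty open set admits no twice differentiable one. For the Pareto order we also prove a lower bound without the requirement on values. No rule that computes the penalized function at $x$ from the objective near $x$ gives differentiable functions with the correct efficient points throughout a certain compact six-parameter family.

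**Key words:** Exact penalty, multiobjective optimization, differentiable penalty functions, generic properties

**MSC subject classification:** 90C29, 90C30, 90C31

## 1 Introduction

Consider the vector optimization problem

$$(P)\qquad \text{“min”}\ \{f(x)\mid g_j(x)\le0\ (1\le j\le p),\ \ g_j(x)=0\ (p<j\le q),\ \ x\in S\},$$

where $f:R^n\to R^m$ and $g:R^n\to R^q$ are of class $C^\infty$. Optimality refers to a cone $K\subset R^m$. We write $y\preceq y'$ if $y-y'\in K$, and $y\prec y'$ if in addition $y\ne y'$. The Pareto order corresponds to $K=R^m_-$. For a set $Z$, let $\mathrm{Min}(f,Z)$ consist of those $x\in Z$ for which no $x'\in Z$ satisfies $f(x')\prec f(x)$.

The following assumptions hold throughout.

- The cone $K$ is closed, convex and pointed, and has nonempty interior. We fix a unit vector $e\in-\operatorname{int}K$.
- The set $S$ is compact, and the feasible region $C$ is a nonempty subset of $\operatorname{int}S$.
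- The gradients of the active constraints are linearly independent at every point of $C$ (LICQ).

We call a continuous map $F:S\to R^m$ an *exact penalty* for $f$ if

$$\mathrm{Min}(F,S)=\mathrm{Min}(f,C)\quad\text{and}\quad F=f\ \text{ on this set}.\tag{1}$$

No particular form is imposed on $F$. Ye [12, Theorem 3.1(ii)] extended Clarke's principle [2, Proposition 2.4.3] to vector objectives, including the reverse property that minimizers of the penalized problem solve $(P)$. In our setting her result reads as follows.

**Theorem 1.1 (Ye's exact penalty principle)** *For every $f$ and all sufficiently large $\rho$, the Lipschitz map $f(x)+\rho\operatorname{dist}(x,C)e$ is an exact penalty for $f$.*

It is classical that a penalty term built from the constraints alone must in general be nondifferentiable in order to be exact; see Bertsekas [1]. For one objective, however, this can be circumvented by letting the term depend on $f$. Fletcher [7], Glad and Polak [9] and Di Pillo and Grippo [4, 5] obtained continuously differentiable exact penalties in this way, and their functions preserve the optimal value. For several objectives, the smooth penalty and augmented Lagrangian methods of [3, 8] solve a sequence of subproblems. We know of no earlier result that decides whether the nonsmoothness in Theorem 1.1 can be removed when $m\ge2$.

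The answer depends on one integer. Let $I(x)=\{j:g_j(x)=0\}$ and

$$d:=\min\{\,n-|I(x)| : x\in C,\ \text{some inequality is active at }x\,\},$$

with $d=\infty$ if there is no such point. The constraints are fixed, and the space of objectives carries the $C^2(S)$ topology.

**Theorem 1.2 (Optimal smoothness)** *Let $m\ge2$.*

*(i) If $d\le2m-4$, there is a nonempty open set of objectives that have no exact penalty differentiable at all points of $C$.*

*(ii) If $2m-3\le d<\infty$, every objective in an open dense set has an exact penalty of class $C^{1,1}$, given by formula (4) below. There is a nonempty open set of objectives that have no exact penalty twice differentiable at all points of $C$.*

*(iii) If $d=\infty$, every objective has an exact penalty of class $C^\infty$.*

For a Euclidean ball in $R^n$ we have $d=n-1$. Theorem 1.1 can then be improved generically to $C^{1,1}$, but not to $C^2$, when $2\le m\le n/2+1$. For larger $m$ it cannot be improved even to differentiability. For a box the latter is already true with two objectives.

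The simplest obstruction is $f(x)=(x,-x)$ on $C=[0,1]$ with the Pareto order. An exact penalty satisfies $F_1(x)=x$ on $C$ and $F_1\ge0$ on $S$, so it is not differentiable at $0$. Theorem 1.2 identifies the faces on which an obstruction of this kind survives perturbation of $f$.

The requirement on values in (1) cannot simply be deleted, because every closed set is the zero set of a smooth nonnegative function. Such a function presupposes knowledge of the solution set, whereas the penalties mentioned above are computed from the objective near the point of evaluation. We call a rule $f\mapsto F[f]$ *local* if $F[f](x)=F[f'](x)$ whenever $f=f'$ near $x$. Its dependence on $x$ and on the constraints is arbitrary.

**Theorem 1.3 (Local rules)** *Let $m\ge2$ and $d<\infty$, and use Pareto orders. There are a point $\bar x\in C$ and a compact six-parameter family $\mathcal F$ of objectives with the following property. Let $N\ge1$, and let a local rule assign to each $f\in\mathcal F$ a continuous map $F[f]:S\to R^N$ with $\mathrm{Min}(F[f],S)=\mathrm{Min}(f,C)$. Then some $F[f]$ is not differentiable at $\bar x$.*

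Our construction adapts the least-squares multipliers and the exactness argument of [4, 9]. Multiplier functions were used for minimax problems in [6]. The dimension count in Proposition 3.1 appears, for unconstrained strongly convex problems, in Hamada et al. [10]. The corner of the solution path used in Theorem 4.2 is a standard singularity of parametric optimization [11].

All norms are Euclidean. We write $a_+=\max\{a,0\}$, and $\bar B_r$ for the closed ball of radius $r$ about the origin.

## 2 Preliminaries

### 2.1 Weights and minimizers

The set of normalized weights

$$W:=\{w\in R^m:\langle w,e\rangle=1,\ \langle w,y\rangle\le0\ \ \forall y\in K\}$$

is compact, convex and of dimension $m-1$. If $w$ belongs to its relative interior $\operatorname{ri}W$, then $y\prec y'$ implies $\langle w,y\rangle<\langle w,y'\rangle$.

Fix $w^0\in\operatorname{ri}W$ and a basis $v_1,\dots,v_{m-1}$ of $e^\perp$. For $\theta\in R^{m-1}$ put

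$$w(\theta)=w^0+\sum_i\theta_iv_i,\qquad \varphi_0=\langle w^0,f\rangle,\qquad \varphi_i=\langle v_i,f\rangle,\qquad \Phi_\theta=\varphi_0+\sum_i\theta_i\varphi_i .$$

Thus $\Phi_\theta=\langle w(\theta),f\rangle$. Prescribing $f$ is equivalent to prescribing $\varphi_0,\dots,\varphi_{m-1}$.

**Lemma 2.1** *Let $F:S\to R^m$ be continuous and $x\in S$. There is $x'\in\mathrm{Min}(F,S)$ with $F(x')\preceq F(x)$. If $x\notin\mathrm{Min}(F,S)$, then $F(x')\prec F(x)$.*

**Proof.** Let $x'$ minimize $\langle w^0,F\rangle$ on the compact set $\{y\in S:F(y)\preceq F(x)\}$. Then $x'\in\mathrm{Min}(F,S)$. If $F(x')=F(x)$, then $x$ is a minimizer too. ■

**Lemma 2.2** *Let $F$ be an exact penalty for $f$, let $w\in\operatorname{ri}W$, and let $x$ minimize $\langle w,f\rangle$ on $C$. Then $F(x)=f(x)$, and $x$ minimizes $\langle w,F\rangle$ on $S$.*

**Proof.** We have $x\in\mathrm{Min}(f,C)$, so $F(x)=f(x)$. Given $y\in S$, take $y'\in\mathrm{Min}(F,S)$ with $F(y')\preceq F(y)$. By (1),
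$$\langle w,F(y)\rangle\ge\langle w,f(y')\rangle\ge\langle w,f(x)\rangle.\qquad ■$$

**Lemma 2.3** *If a linear subspace of $R^m$ misses $\operatorname{int}K$, then it is orthogonal to some $w\in W$.*

**Proof.** Separation gives $w\neq0$ that vanishes on the subspace and is nonpositive on $K$. Since $-e\in\operatorname{int}K$, we have $\langle w,e\rangle>0$ and can normalize $w$. ■

A point $x\in C$ is a *weak minimizer* of $(P)$ if no $y\in C$ satisfies $f(y)-f(x)\in\operatorname{int}K$.

### 2.2 Faces and coordinates

The *faces* of $C$ are the nonempty sets $\{x\in C:I(x)=I\}$. By LICQ they are smooth manifolds of dimension $n-|I|$. If $d<\infty$, all faces have dimension at least $d$.

Suppose that $x^0$ lies on a face of dimension $k$ with $l$ active inequalities. By LICQ, the manifold defined by the equality constraints has smooth coordinates

$$\xi=(u,z)\in R^k\times R^l$$

near $x^0$ in which $x^0=0$ and $C=\{z\ge0\}$. We always take this chart inside $\operatorname{int}S$ and identify its points with their coordinates. Functions of $\xi$ are extended to a neighborhood of $x^0$ in $R^n$ by completing $\xi$ to a coordinate system. The chart shows that, if $d<\infty$, there is a face with $l=1$.

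**Lemma 2.4** *Let $E_0:R^a\to R^b$ be linear and onto, and let $\varepsilon>0$. Every continuous map $E$ that is uniformly close enough to $E_0$ on $\bar B_\varepsilon$ has a zero in $\bar B_\varepsilon$.*

**Proof.** Let $T$ be a linear right inverse of $E_0$, and choose $\delta>0$ with $T\bar B_\delta\subset\bar B_\varepsilon$. If $\|E-E_0\|\le\delta$ on $\bar B_\varepsilon$, then $y\mapsto y-E(Ty)$ maps $\bar B_\delta$ into itself. Apply Brouwer's fixed point theorem. ■

## 3 Exact penalization by differentiable functions

In this section $m\ge1$. We estimate the weights and the multipliers together. For $x\in R^n$ define the linear map

$$L_x(\theta,\lambda):=\Big(\sum_{i=1}^{m-1}\theta_i\nabla\varphi_i(x)+\sum_{j=1}^q\lambda_j\nabla g_j(x),\ \ \lambda_1g_1(x),\dots,\lambda_qg_q(x)\Big),$$

and let $\Delta(x)=\det(L_x^TL_x)$. For $x\in C$ we have $\Delta(x)>0$ exactly when

$$\nabla\varphi_1(x),\dots,\nabla\varphi_{m-1}(x),\ \ \nabla g_j(x)\ (j\in I(x))\quad\text{are linearly independent}.\tag{2}$$

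**Definition 3.1 (Rank condition)** *The objective $f$ satisfies the rank condition if (2) holds at every weak minimizer of $(P)$.*

For $m=1$ this follows from LICQ.

Where $\Delta(x)>0$, let $(\hat\theta(x),\hat\lambda(x))$ be the unique minimizer of the residual

$$r_x(\theta,\lambda):=\|(\nabla\varphi_0(x),0)+L_x(\theta,\lambda)\| .$$

By Cramer's rule, $\hat\lambda$ is smooth there and satisfies $\|\hat\lambda\|\le c/\Delta$ on $S$ for some constant $c$.

Fix a smooth function $\chi:R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\rho>0$ put $\lambda^\rho=\chi(\rho\Delta^3)\hat\lambda$, with the value $0$ where $\Delta=0$. Then $\lambda^\rho$ is smooth on $R^n$ and

$$\|\lambda^\rho\|\le c\rho^{1/3}\quad\text{on }S.\tag{3}$$

Let $a_j=\max\{g_j,-\lambda_j^\rho/\rho\}$ for $j\le p$, and $a_j=g_j$ for $j>p$. Define

$$F_\rho:=f+\Psi_\rho e,\qquad \Psi_\rho:=\langle\lambda^\rho,a\rangle+\frac\rho2\|a\|^2 .\tag{4}$$

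The value $F_\rho(x)$ uses only the data and their first derivatives at $x$.

**Theorem 3.1 (Exact penalization of class $C^{1,1}$)** *The map $F_\rho$ has a locally Lipschitz derivative. If $f$ satisfies the rank condition, there are $\hat\rho$ and a neighborhood of $f$ such that (4) is an exact penalty for every objective in this neighborhood and every $\rho\ge\hat\rho$.*

**Proof.** For $j\le p$, the $j$th summand of $\Psi_\rho$ equals $[(\lambda_j^\rho+\rho g_j)_+^2-(\lambda^\rho_j)^2]/(2\rho)$. This gives the asserted regularity and the formula

$$\nabla\Psi_\rho=\sum_j\mu_j\nabla g_j+\sum_ja_j\nabla\lambda_j^\rho,\qquad \mu:=\lambda^\rho+\rho a.\tag{5}$$

For $j\le p$ we have $\mu_j=(\lambda_j^\rho+\rho g_j)_+$. For all $j$ we have $\mu_jg_j=\mu_ja_j$.

For $j\le p$, the number $a_j$ minimizes $\lambda^\rho_js+\rho s^2/2$ over $s\ge g_j$, and $s=0$ is admissible on $C$. Together with (3), this gives

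$$\Psi_\rho\le0\ \text{ on }C,\qquad \Psi_\rho\ge\frac\rho4\|a\|^2-c^2\rho^{-1/3}\ \text{ on }S.\tag{6}$$

The constant $c$ can be chosen uniformly for objectives near $f$.

We claim that, for nearby objectives and large $\rho$, the vector $a$ vanishes on $\mathrm{Min}(F_\rho,S)$. Suppose not. Then there are $f^k\to f$, $\rho_k\to\infty$ and minimizers $x_k$ of the corresponding maps $F^k=f^k+\Psi^ke$ at which the value $a^k$ of $a$ is nonzero. We may assume $x_k\to x^*$.

The numbers $\Psi^k(x_k)$ are bounded above, since otherwise a fixed point of $C$ would dominate some $x_k$. By (6), $a^k\to0$. Since $g_j\le a_j$, with equality for $j>p$, we obtain $x^*\in C$.

The point $x^*$ is a weak minimizer for $f$. Indeed, if $y\in C$ and $f(y)-f(x^*)\in\operatorname{int}K$, then (6) gives, for large $k$,

$$F^k(y)-F^k(x_k)\in f^k(y)-f^k(x_k)+c^2\rho_k^{-1/3}e+K\subset\operatorname{int}K .$$

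This contradicts the minimality of $x_k$.

The rank condition now gives $\Delta(x^*)>0$. In the rest of the proof of the claim, $L_x$, $r_x$, $\Phi_\theta$, $\hat\theta$ and $\hat\lambda$ are formed with $f^k$. On a fixed neighborhood of $x^*$ and for large $k$, the maps $L_x$ are uniformly injective, $\lambda^{\rho_k}=\hat\lambda$, and $\hat\lambda$ and its derivative are uniformly bounded.

For large $k$ we have $x_k\in\operatorname{int}S$, so the range of $DF^k(x_k)$ misses $\operatorname{int}K$. Lemma 2.3 and (5) provide $\theta^k$ with $w(\theta^k)\in W$ and

$$\nabla\Phi_{\theta^k}(x_k)+\sum_j\mu^k_j\nabla g_j(x_k)=O(\|a^k\|),\qquad \mu^k=\hat\lambda(x_k)+\rho_ka^k .\tag{7}$$

The sequence $\theta^k$ is bounded. If $j\notin I(x^*)$, then $\mu_j^k=0$ for large $k$. Hence (7) and LICQ show that $\mu^k$ is bounded.

Since $\mu_j^kg_j(x_k)=\mu_j^ka_j^k$, it follows that $r_{x_k}(\theta^k,\mu^k)=O(\|a^k\|)$. The least-squares residual is no larger, so

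$$\big\|L_{x_k}\big(\theta^k-\hat\theta(x_k),\ \rho_ka^k\big)\big\|\le2r_{x_k}(\theta^k,\mu^k)=O(\|a^k\|).$$

Uniform injectivity yields $\rho_k\|a^k\|=O(\|a^k\|)$, which is impossible. The claim is proved.

Now let $f$ and $\rho$ be any objective and parameter to which the claim applies. If $x\in\mathrm{Min}(F_\rho,S)$, then $a(x)=0$, so $x\in C$ and $F_\rho(x)=f(x)$. Since $F_\rho\preceq f$ on $C$, we obtain $x\in\mathrm{Min}(f,C)$.

Conversely, let $x\in\mathrm{Min}(f,C)$. Lemma 2.1 gives $x'\in\mathrm{Min}(F_\rho,S)\subset C$ with

$$f(x')=F_\rho(x')\preceq F_\rho(x)\preceq f(x).$$

All these vectors must be equal. Therefore $x\in\mathrm{Min}(F_\rho,S)$. ■

**Proposition 3.1** *If $m\ge2$ and $2m-3\le d<\infty$, the rank condition holds for an open dense set of objectives.*

**Proof.** If $f^k\to f$, every limit of weak minimizers for $f^k$ is a weak minimizer for $f$. Since $\Delta$ depends continuously on $x$ and $Df(x)$, failure of the rank condition is a closed property.

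Suppose that (2) fails at a weak minimizer $x$ on a face $\Sigma$ of dimension $k$. By LICQ, some nonzero $v\in e^\perp$ is orthogonal to $Df(x)T_x\Sigma$. By Lemma 2.3, so is some $w\in W$. Thus $Df(x)T_x\Sigma$ is orthogonal to a two-dimensional subspace of $R^m$.

Consider the objectives $f(x)+Mx$ with $M\in R^{m\times n}$, and the triples $(x,V,M)$ such that

$$x\in\Sigma,\qquad V\subset R^m\text{ is a two-dimensional subspace},\qquad (Df(x)+M)T_x\Sigma\perp V .$$

For fixed $(x,V)$ the last condition consists of $2k$ independent affine equations in $M$. The triples therefore form a smooth manifold of dimension

$$k+2(m-2)+mn-2k=mn+(2m-4-k)<mn .$$

Its projection to $R^{m\times n}$ has measure zero. There are finitely many faces, so the rank condition holds for almost every $M$. ■

When no inequality is ever active, a variant of Fletcher's correction [7] can be applied to each objective separately.

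**Proposition 3.2** *If $d=\infty$, every $f$ has an exact penalty of class $C^\infty$.*

**Proof.** The set $C$ is a compact smooth submanifold. The nearest point projection $\pi$ is smooth on a tubular neighborhood contained in $S$. Choose a smooth cutoff $\beta:R^n\to[0,1]$ supported in this neighborhood and equal to $1$ near $C$. Put

$$\nu(x)=\beta(x)(x-\pi(x)),\qquad \omega=\beta\operatorname{dist}(\cdot,C)^2+1-\beta,\qquad F_\rho=f-Df\,\nu+\rho\,\omega e .$$

This map is smooth and equals $f$ on $C$. There is a constant $c$ such that, for $x\in S$ and a nearest point $y\in C$,

$$\|f(x)-Df(x)\nu(x)-f(y)\|\le c\,\omega(x).$$

This follows from Taylor's formula near $C$ and from compactness elsewhere. For large $\rho$ we obtain $F_\rho(y)\prec F_\rho(x)$ whenever $x\notin C$, which proves (1). ■

## 4 Lower bounds for exact penalty functions

Both lower bounds start from a model in the coordinates $\xi=(u,z)$ of Section 2.2, with $l\ge1$. We take

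$$\varphi_0^0=\tfrac12\|\xi\|^2+z_2+\dots+z_l$$

and polynomials $\varphi_1^0,\dots,\varphi_{m-1}^0$ to be specified. Gradients and Hessians in this section are taken in $\xi$.

**Lemma 4.1** *There are an objective $f^0$, numbers $r,\tau>0$ and a neighborhood $U$ of $f^0$ with the following properties. The functions $\varphi_i$ associated with $f^0$ equal $\varphi_i^0$ on $\bar B_r$. For $f\in U$ and $\|\theta\|\le2\tau$,*

*(i) $w(\theta)\in\operatorname{ri}W$, and the eigenvalues of $\nabla^2\Phi_\theta$ are at least $1/2$ on $\bar B_r$;*

*(ii) $\Phi_\theta$ has a unique minimizer on $C$, and it lies in $\bar B_r$;*

*(iii) a point of $\bar B_r$ is this minimizer if*
$$\nabla_u\Phi_\theta=0,\qquad z\ge0,\qquad \nabla_z\Phi_\theta\ge0,\qquad \langle z,\nabla_z\Phi_\theta\rangle=0 .$$

**Proof.** Take a smooth cutoff $0\le\beta\le1$ supported in the coordinate neighborhood and equal to $1$ near $\bar B_r$. Define $f^0$ by $\varphi_0=\beta\varphi_0^0+1-\beta$ and $\varphi_i=\beta\varphi_i^0$ for $i\ge1$.

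Then $\varphi_0(0)=0$, while $\varphi_0$ has a positive lower bound on $C\setminus\bar B_r$. For small $\tau$ and $U$, (i) holds and all minimizers of $\Phi_\theta$ on $C$ lie in $\bar B_r$. The remaining assertions follow from strong convexity on $\bar B_r\cap\{z\ge0\}$. ■

If $A=\langle w,f\rangle$ for a specified $w\in R^m$ and $F$ is an exact penalty for $f$, we write $\tilde A=\langle w,F\rangle$.

**Theorem 4.1 (Failure of differentiability)** *Let $d\le2m-4$. There is a nonempty open set of objectives $f$, each with a point $\bar x\in\mathrm{Min}(f,C)$ at which no exact penalty for $f$ is differentiable.*

**Proof.** Use a face of dimension $d$ with an active inequality. Put $\kappa=m-2$, so that $d\le2\kappa$, and read $u_i$ as $0$ when $i>d$. Apply Lemma 4.1 with

$$\varphi_i^0=u_i\quad(1\le i\le\kappa),\qquad \varphi_{m-1}^0=z_1+\sum_{i=1}^\kappa u_iu_{\kappa+i}.$$

We first show that, for every $f$ near $f^0$, one point solves a whole segment of weighted problems. For $\eta,\zeta\in R^\kappa$ set

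$$A_0=\varphi_0+\sum_{i=1}^\kappa\eta_i\varphi_i,\qquad B=\varphi_{m-1}+\sum_{i=1}^\kappa\zeta_i\varphi_i,$$

$$E_f(u,\eta,\zeta)=\big(\nabla_uA_0(u,0),\ \nabla_uB(u,0)\big)\in R^{d}\times R^d .$$

The map $E_{f^0}$ is linear. For $1\le i\le d$, the $i$th components of its two blocks are

$$u_i+\eta_i\ \text{ and }\ u_{\kappa+i}+\zeta_i\quad(i\le\kappa),\qquad\qquad u_i\ \text{ and }\ u_{i-\kappa}\quad(i>\kappa).$$

Because $d\le2\kappa$, the components with $i>\kappa$ are distinct coordinates of $u$. The others can be adjusted freely through $\eta$ and $\zeta$. Hence $E_{f^0}$ is onto. By Lemma 2.4, $E_f$ has a zero $(\bar u,\eta,\zeta)$, which can be chosen to tend to $0$ as $f\to f^0$. When $d=0$ there are no equations, and we take $\eta=\zeta=0$.

Fix this zero and let $\bar x=(\bar u,0)$. Put

$$s=-\frac{\partial_{z_1}A_0(\bar x)}{\partial_{z_1}B(\bar x)},\qquad A=A_0+sB .$$

As $f\to f^0$, the numerator tends to $0$ and the denominator to $1$. For $f$ close enough to $f^0$ and $|t|\le\tau$, we therefore have $A+tB=\Phi_\theta$ with $\|\theta\|\le2\tau$. Moreover, at $\bar x$,

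$$\nabla_uA=\nabla_uB=0,\qquad \partial_{z_1}A=0,\qquad \partial_{z_1}B>\tfrac12,\qquad \partial_{z_j}(A+tB)>0\quad(j\ge2).\tag{8}$$

By Lemma 4.1, $\bar x$ minimizes $A+tB$ on $C$ for all $t\in[0,\tau]$.

Fix such an $f$ and an exact penalty $F$. Subtracting a constant vector from both, we may assume $f(\bar x)=0$. For small $t>0$, let $x_t$ minimize $A-tB$ on $C$. Let $c_1$ be a Lipschitz constant of $B$ on $\bar B_r$. Strong convexity and comparison with $\bar x$ give

$$\tfrac14\|x_t-\bar x\|^2\le A(x_t)\le tB(x_t)\le c_1t\|x_t-\bar x\| .$$

Thus

$$\|x_t-\bar x\|\le4c_1t.\tag{9}$$

Next move from $\bar x$ a small distance $h>0$ in the direction of $z_1$. By (8), at the resulting feasible point we have $A\le c_2h^2$ and $B\ge h/2$, with $c_2>0$ independent of $h$. Taking $h=t/(4c_2)$ shows that $A(x_t)-tB(x_t)\le-t^2/(16c_2)$. Since $A(x_t)\ge0$,

$$B(x_t)\ge\frac{t}{16c_2}.\tag{10}$$

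Suppose that $F$ is differentiable at $\bar x$. By Lemma 2.2, both $\tilde A$ and $\tilde A+\tau\tilde B$ attain their minimum over $S$ at the interior point $\bar x$. Hence $\nabla\tilde B(\bar x)=0$. The same lemma gives $\tilde B(\bar x)=0$ and $\tilde B(x_t)=B(x_t)$. By (9) we obtain $B(x_t)=o(t)$, contrary to (10). ■

**Remark 4.1** The proof also restricts penalties $G(x,y)$ with auxiliary variables $y$. Suppose that $\langle w,G\rangle\ge\min_C\langle w,f\rangle$ for all $w\in\operatorname{ri}W$. Suppose also that $G(\bar x,\bar y)=f(\bar x)$ at an interior point of the domain of $G$, and that $G(x_t,y_t)=f(x_t)$. If $G$ is differentiable at $(\bar x,\bar y)$, the last paragraph shows that $\|y_t-\bar y\|$ cannot be $O(t)$. Auxiliary variables that depend on the weights in a Lipschitz way therefore do not help. Squared slack variables escape the obstruction because they move like $\sqrt t$.

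By *twice differentiable at a point* we mean differentiable nearby, with a derivative that is differentiable at the point. The second derivative is then symmetric.

**Theorem 4.2 (Failure of second-order differentiability)** *Let $m\ge2$ and $1\le d<\infty$. There is a nonempty open set of objectives $f$, each with a point $\bar x\in\mathrm{Min}(f,C)$ at which no exact penalty for $f$ is twice differentiable.*

**Proof.** Use a face with $l=1$. Its dimension $k$ is positive. Let $e_1$ be the first coordinate vector of $R^k$. Apply Lemma 4.1 with $\varphi_1^0=u_1+z$ and $\varphi_i^0=0$ for $i\ge2$.

For $f=f^0$, the map $(u,s)\mapsto\nabla(\varphi_0+s\varphi_1)(u,0)$ is the linear isomorphism $(u,s)\mapsto(u+se_1,s)$. By Lemma 2.4, for $f$ near $f^0$ it has a zero $(\bar u,s)$ that tends to $0$ as $f\to f^0$. Put

$$\bar x=(\bar u,0),\qquad A=\varphi_0+s\varphi_1,\qquad B=\varphi_1,\qquad b=\nabla B(\bar x).$$

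Then $\nabla A(\bar x)=0$. As $f\to f^0$, the matrix $\nabla^2A(\bar x)$ tends to the identity and $b\to(e_1,1)$.

The implicit function theorem gives two smooth curves $\xi^\pm(t)$ with $\xi^\pm(0)=\bar x$. The curve $\xi^-$ solves $\nabla(A+tB)=0$. The curve $\xi^+$ solves $\nabla_u(A+tB)=0$ and $z=0$. Their velocities $h^\pm$ at $t=0$ satisfy

$$h^-\to-(e_1,1),\qquad h^+\to-(e_1,0)\qquad\text{as }f\to f^0 .$$

The function $t\mapsto\partial_z(A+tB)(\xi^+(t))$ vanishes at $0$, and its derivative there tends to $1$.

Fix $f$ close enough to $f^0$. For small $t<0$, the $z$-coordinate of $\xi^-(t)$ is positive. For small $t>0$, we have $\partial_z(A+tB)(\xi^+(t))>0$. By Lemma 4.1, the minimizer of $A+tB$ on $C$ is $\xi^-(t)$ for small $t\le0$ and $\xi^+(t)$ for small $t\ge0$. Also,

$$\langle b,h^-\rangle\ne\langle b,h^+\rangle,\tag{11}$$

because these numbers are close to $-2$ and $-1$.

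Suppose that an exact penalty $F$ is twice differentiable at $\bar x$. Put $H=\nabla^2\tilde A(\bar x)$ and $\tilde b=\nabla\tilde B(\bar x)$. For small $t$ with $\pm t\ge0$, Lemma 2.2 gives

$$\nabla\tilde A(\xi^\pm(t))+t\nabla\tilde B(\xi^\pm(t))=0,\qquad \tilde B(\xi^\pm(t))=B(\xi^\pm(t)).$$

One-sided differentiation at $0$ yields $Hh^\pm=-\tilde b$ and $\langle\tilde b,h^\pm\rangle=\langle b,h^\pm\rangle$. Since $H$ is symmetric,

$$\langle b,h^+\rangle=-\langle Hh^-,h^+\rangle=-\langle Hh^+,h^-\rangle=\langle b,h^-\rangle .$$

This contradicts (11). ■

**Proof of Theorem 1.2.** Part (i) is Theorem 4.1. Part (ii) follows from Theorem 3.1, Proposition 3.1 and Theorem 4.2, since $d\ge2m-3\ge1$. Part (iii) is Proposition 3.2. ■

## 5 Exact penalization by local rules

We now allow the penalized problem to have arbitrary values and any number of objectives. All orders in this section are Pareto orders. Lemma 2.1 applies with $R^N$ in place of $R^m$.

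The idea is to place two test points in $C$ whose objective values can be varied independently. Locality then forces one component of the penalized map to reproduce the order of $f_1$ over some interval of values.

**Proof of Theorem 1.3.** It suffices to treat $m=2$, since we can append zero objectives. Write $\mathbf 1=(1,1)$.

*Step 1: the family.* Take a chart with $l=1$ centered at a point $\bar x$. After rescaling $z$, it contains the segment $\sigma=\{(0,z):0\le z\le1\}$. Let

$$\gamma(u,z)=\big(z,(1-z)^2\big)+\|u\|^2\mathbf 1 .$$

For this map, no point of $\sigma$ dominates another, and every other feasible point of the chart is dominated by a point of $\sigma$.

Choose distinct points $x_1,x_2\in C\setminus\sigma$. Choose smooth cutoffs $\beta_0,\beta_1,\beta_2$ with values in $[0,1]$ and disjoint supports, equal to $1$ near $\sigma,x_1,x_2$ respectively. The support of $\beta_0$ is to lie in the coordinate neighborhood. Let $\mathcal F$ consist of the maps

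$$f=\beta_0\,(y_0+\gamma)+\sum_{i=1}^2\beta_i\,\big(y_i+\|x-x_i\|^2\mathbf 1\big)+5(1-\beta_0-\beta_1-\beta_2)\mathbf 1,$$

where $y_0,y_1,y_2\in[-1,3]^2$.

On $Z=\sigma\cup\{x_1,x_2\}$ we have $f\preceq4\cdot\mathbf 1$. Hence every point of $C\setminus Z$ is dominated by a point of $Z$, and $\mathrm{Min}(f,C)=\mathrm{Min}(f,Z)$.

Suppose that a rule as in the theorem is given and that every $F[f]$ is differentiable at $\bar x$. By locality, $F[f](x_i)$ depends only on $y_i$; denote it by $\Theta_i(y_i)$. Likewise, the restriction of $F[f]$ to $\sigma$ depends only on $y_0$. When $y_0=(s,0)$ with $0<s<1$, denote its value at $(0,z)$ by $G^s(z)$.

*Step 2: comparison of the test points.* For $\{i,i'\}=\{1,2\}$ and $y,y'\in[-1,2]^2$ we claim that

$$y\prec y'\iff\Theta_i(y)\prec\Theta_{i'}(y').\tag{12}$$

Take $y_0=3\cdot\mathbf 1$, $y_i=y$ and $y_{i'}=y'$. If $y\prec y'$, then $x_i$ is the only minimizer, and Lemma 2.1 gives the right side. Otherwise $x_{i'}$ is a minimizer, so the right side fails.

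Applying (12) twice, through the midpoint of $y$ and $y'$, shows also that $y\prec y'$ implies $\Theta_i(y)\prec\Theta_i(y')$.

For $0<s<1$ put

$$T(s)=\Theta_1(s,2),\qquad D(s)=\Theta_2(s,-1).$$

All components of $T$ and $D$ are nondecreasing, and $D(s)\preceq T(s)$. Furthermore,

$$D(s')\not\preceq T(s)\qquad\text{whenever }s<s'.\tag{13}$$

Otherwise, for $s<s''<s'$ we would have $D(s')\preceq T(s)\prec T(s'')$. By (12) this would give $(s',-1)\prec(s'',2)$, which is false.

It follows that there are an index $j$ and a nonempty open interval $J\subset(0,1)$ such that

$$T_j(s)<D_j(s')\qquad\text{for all }s<s'\text{ in }J.\tag{14}$$

Indeed, if there were none, we could choose successively nested nondegenerate intervals $[s_j,s_j']$, $j=1,\dots,N$, with $D_j(s_j')\le T_j(s_j)$. Monotonicity would give $D(s_N')\preceq T(s_N)$, contrary to (13).

Since $D_j\le T_j$, (14) shows that $T_j$ is strictly increasing on $J$.

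*Step 3: comparison with the segment.* Fix $s\in J$ and $y_0=(s,0)$. We use three choices of $(y_1,y_2)$.

If $y_1=y_2=3\cdot\mathbf 1$, the set of minimizers is $\sigma$. Hence no value of $G^s$ dominates another.

Next take $y_1=3\cdot\mathbf 1$ and $y_2=(s',-1)$ with $s'\in J$. All minimizers lie in $\sigma\cup\{x_2\}$. If $s'\le s+z$, then $(0,z)$ is not a minimizer. By Lemma 2.1, $G^s(z)$ is dominated by the value of $F[f]$ at a minimizer. By the preceding paragraph, that minimizer must be $x_2$. Thus

$$D_j(s')\le G_j^s(z)\qquad(s'\in J,\ \ 0\le z\le1,\ \ s'\le s+z).\tag{15}$$

In particular, (14) gives $G_j^s(z)>T_j(s)$ for every $z\in(0,1]$.

Finally take $y_1=(s,2)$ and $y_2=3\cdot\mathbf 1$. The set of minimizers is again $\sigma$, so $G^s(z)\prec T(s)$ for some $z$. This $z$ must be $0$. Therefore

$$G_j^s(0)\le T_j(s)<G_j^s(z)\qquad(0<z\le1).\tag{16}$$

By (16) and Lemma 2.1, the interior point $\bar x$ minimizes the $j$th component of $F[f]$ on $S$. Differentiability at $\bar x$ gives $G_j^s(z)-G_j^s(0)=o(z)$. Combining (14)–(16), we obtain, as $z\downarrow0$,

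$$0<T_j(s+z)-T_j(s)\le D_j(s+2z)-G_j^s(0)\le G_j^s(2z)-G_j^s(0)=o(z).$$

*Step 4: the contradiction.* The strictly increasing function $T_j$ has right derivative zero at every point of $J$. Hence $J$ is the union of the sets

$$J_k=\{s\in J:\ T_j(s')-T_j(s)\le s'-s\ \text{ for all }s'\in J\cap(s,s+1/k)\},\qquad k\ge1 .$$

By Baire's theorem, some $J_k$ is dense in an open interval $J'\subset J$ of length less than $1/k$. For $s<s'$ in $J'$, let $s''\uparrow s$ through $J_k\cap J'$. The inequalities

$$T_j(s')-T_j(s)\le T_j(s')-T_j(s'')\le s'-s''$$

show that $T_j$ is Lipschitz on $J'$. A Lipschitz function whose right derivative vanishes everywhere is constant. This contradicts the strict monotonicity of $T_j$. ■

**Corollary 5.1** *For Pareto orders, the following are equivalent.*

*(i) There are $N$ and local rules $f\mapsto F_\rho[f]$, $\rho>0$, whose values are maps $S\to R^N$ that are continuous on $S$ and differentiable on $\operatorname{int}S$, such that*
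$$\mathrm{Min}(F_\rho[f],S)=\mathrm{Min}(f,C)\qquad\text{for all }f\text{ and all }\rho\ge\hat\rho(f),$$
*where $\hat\rho$ is locally bounded.*

*(ii) Either $m=1$, or no inequality constraint is active at any feasible point.*

**Proof.** If $m=1$, use Theorem 3.1. If $d=\infty$, use the formula in Proposition 3.2, whose constant $c$ is locally bounded in $f$. Both formulas are local.

If $m\ge2$ and $d<\infty$, a locally bounded threshold is bounded on the compact family $\mathcal F$. A single sufficiently large $\rho$ would then contradict Theorem 1.3. ■
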